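# Short proofs for quantile regression with location-shifted Dirichlet process mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian linear quantile regression with flat priors on the coefficients and a proper posterior, the quantile constraint can be dropped during sampling and restored by a shift. We derive this result of [2], for homoscedastic, linearly heteroscedastic and longitudinal models, from one identity between joint posterior laws. We also give a short proof of posterior consistency for the homoscedastic model with a shifted Dirichlet process mixture. This second proof assumes a bounded nondegenerate design, a proper prior with suitable support, a unique true quantile, and integrability conditions on the true error density.

## 1. Introduction

Quantile regression relates a chosen quantile of a response to covariates. The coefficients have this meaning only if the corresponding quantile of the error is zero, and a Dirichlet process mixture (DPM) of normal or logistic kernels does not respect that constraint. The thesis [2] fits the unconstrained mixture and corrects the posterior sample afterwards.

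Its central result, given in three versions as Propositions 2.2.1, 4.1.1 and 5.3.1, is that the corrected sample reproduces the inference of a constrained model. Section 3 proves all three versions at full strength. Section 4 treats the other theoretical topic of [2], posterior consistency.

The copy of [2] available to us contains Chapters 5–7 but not Chapters 2–3. The first two propositions are therefore read from their proofs in its appendix. Our consistency theorem has its own hypotheses, and we have not been able to check that they include those of its Chapter 3.

### 1.1 Earlier work

Sampling in a larger model and then mapping back is the idea of parameter expansion [7]. [12] applied it to stick-breaking priors with moment constraints, and [6] post-processed Dirichlet process random effects. For quantiles, the appendix of [2] carries out eight separate calculations of marginals, means and variances. We keep its substitution and apply it once, to the whole posterior measure. No moment has to be calculated.

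For consistency, [1] extended the theorem of [8] to regression with symmetric errors, using the mean and variance of the log likelihood ratio. [10] handled heavy tails for normal mixtures through the almost sure tail bounds of [3]. [11] established Kullback–Leibler support for general kernels and mixing priors, using pointwise approximation and equicontinuity.

We retain the standard numerator and denominator argument [8, 4], with tests in the spirit of [1]. The savings come from three steps.

- We split the Dirichlet process into independent halves. One dominates the tails, so the other needs only to approximate in $L^1$. No tail bound for the random quantile is required.
- The mean of a geometric variable takes the place of [3].
- Minimizing the fitted density over small shifts gives an i.i.d. lower bound for the log likelihood ratio, so no variance condition arises.

## 2. The model

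Fix $p\in(0,1)$. For a distribution function $F$ with density $f$, put
$$q_F=-\inf\{z:F(z)\ge p\},\qquad f^*(z)=f(z-q_F).$$
The distribution function $F^*$ of $f^*$ satisfies $F^*(0)=p$. This is the convention of [2, Section 5.3], in which $q_F$ is *minus* the quantile. Any other measurable choice of $p$-th quantile works equally well.

Consider
$$y_l=X_l^T\{b+a(\gamma)\varepsilon_l\},\qquad \varepsilon_l\overset{\text{i.i.d.}}{\sim}F,\qquad l=1,\dots,N. \tag{2.1}$$
Here the vectors $X_l$ are known, $a$ is measurable, and $\gamma$ is restricted so that all the scales $s_l=X_l^Ta(\gamma)$ are positive. The three models of [2], with any number of covariates, are the following cases.

| Model | Response | $b$ | $a(\gamma)$ |
|---|---|---|---|
| Homoscedastic | $\beta_0+x_i^T\beta_1+\varepsilon_i$ | $(\beta_0,\beta_1)$ | $(1,0)$ |
| Heteroscedastic | $\beta_0+x_i^T\beta_1+(1+x_i^T\gamma)\varepsilon_i$ | $(\beta_0,\beta_1)$ | $(1,\gamma)$ |
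| Longitudinal | $\theta_i+x_{it}^T\beta+(1+x_{it}^T\gamma)\varepsilon_{it}$ | $(\theta_1,\dots,\theta_n,\beta)$ | $(1,\dots,1,\gamma)$ |

The likelihood is
$$L(b,\gamma,F)=\prod_{l=1}^N\frac1{s_l}\,f\!\left(\frac{y_l-X_l^Tb}{s_l}\right).$$
Let $\Lambda$ be any prior on error densities, with $f(z)$ jointly measurable as usual. Let $\Lambda^*$ be its image under $f\mapsto f^*$, and let $\pi_\gamma$ be any prior for $\gamma$. The unconstrained and constrained models have priors
$$\text{(A)}\quad \Pi_A=db\times\pi_\gamma\times\Lambda,\qquad\qquad \text{(B)}\quad \Pi_B=db\times\pi_\gamma\times\Lambda^*,$$
where $db$ is Lebesgue measure.

## 3. Adjustment

**Theorem 3.1.** *The posterior in (A) is proper if and only if the posterior in (B) is proper. In that case, if $(b,\gamma,F)$ has the posterior law of (A), then*
$$T(b,\gamma,F)=\bigl(b-q_Fa(\gamma),\ \gamma,\ F^*\bigr)$$
*has the posterior law of (B).*

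**Proof.** The map $T$ adds $q_F$ to each standardized residual, and $f^*(z+q_F)=f(z)$. Thus $L\circ T=L$. For fixed $(\gamma,F)$, it translates $b$ and so preserves $db$. By Tonelli's theorem it therefore carries $\Pi_A$ to $\Pi_B$. Hence, for every measurable $h\ge0$,
$$\int hL\,d\Pi_B=\int(h\circ T)\,L\,d\Pi_A .$$
Taking $h=1$ shows that the normalizing constants agree. Dividing by this constant completes the proof. ∎

In the longitudinal model, $T$ sends $(\theta_i,\beta,\gamma)$ to $(\theta_i-q_F,\ \beta-\gamma q_F,\ \gamma)$. Equal laws have equal moments. So, whenever the posterior moments shown exist,

1. $\gamma$ has the same posterior law in (A) and (B);
2. $E^{(B)}(\theta_i\mid y)=E^{(A)}(\theta_i\mid y)-E^{(A)}(q_F\mid y)$;
3. $\operatorname{Var}^{(B)}(\theta_i\mid y)=\operatorname{Var}^{(A)}(\theta_i-q_F\mid y)$;
4. $E^{(B)}(\beta\mid y)=E^{(A)}(\beta\mid y)-E^{(A)}(\gamma q_F\mid y)$;
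5. $\operatorname{Var}^{(B)}(\beta\mid y)=\operatorname{Var}^{(A)}(\beta-\gamma q_F\mid y)$.

This is Proposition 5.3.1 of [2]. The first two rows of the table give Propositions 2.2.1 and 4.1.1, with adjusted coefficients $(\beta_0-q_F,\beta_1)$ and $(\beta_0-q_F,\beta_1-\gamma q_F)$ respectively. Equality of joint laws also justifies credible regions computed from the adjusted sample.

**Remark 3.2.** Replacing $db$ in (A) by $N(0,\nu I)$, with $\nu\ge1$, reweights the posterior by $w=e^{-|b|^2/(2\nu)}$. Let $H$ be an adjusted coefficient, and let $E$ denote expectation under the flat-prior posterior of (A). Suppose $m=EH$ exists. By Theorem 3.1, $m$ is the corresponding posterior mean in (B). Since $0\le1-w\le|b|^2/(2\nu)$,
$$\left|\frac{E(Hw)}{Ew}-m\right|=\frac{|E\{(H-m)(1-w)\}|}{Ew}\le\frac{E\{|H-m|\,|b|^2\}}{2\nu\,Ee^{-|b|^2/2}}.$$
When the last numerator is finite, this gives the error bound $C/\nu$ mentioned in [2].

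## 4. Posterior consistency

Let $k$ be a continuous, strictly positive density. For $\xi=(\mu,\sigma)\in\mathbb R\times(0,\infty)$, write
$$k_\xi(z)=\frac1\sigma k\!\left(\frac{z-\mu}\sigma\right),\qquad f_P=\int k_\xi\,dP(\xi).$$
The model is $y_i=x_i^T\beta+\varepsilon_i$, where the $x_i$ are nonrandom and include any intercept. Under the prior $\Pi$, the errors are i.i.d. with density $f=f_P^*$, where $P\sim DP(\alpha,G)$. Independently, $\beta$ has a proper prior $\pi$.

The true coefficient is $\beta^0$. Under the true law $\mathbb P_0$, the variables $e_i=y_i-x_i^T\beta^0$ are i.i.d. with density $f_0$ and distribution function $F_0$. We assume the following.

- **(C1)** $|x_i|\le M$ for all $i$, and $\liminf_n\lambda_{\min}\bigl(n^{-1}\sum_{i\le n}x_ix_i^T\bigr)>0$.
- **(C2)** $F_0(-t)<p<F_0(t)$ for all $t>0$, and $\int f_0\log^+f_0<\infty$.
- **(C3)** $\beta^0$ is in the support of $\pi$, and $G$ has full support.
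- **(C4)** There is a measurable $\rho:\mathbb R\to[1,\infty)$ with $\int\rho f_0<\infty$ such that, for every $z$,
$$G(A_z)\ge\frac1{\rho(z)},\qquad\text{where } A_z=\Bigl\{\xi:\min_{|s|\le1}k_\xi(z+s)\ge e^{-\rho(z)}\Bigr\}.$$

**Theorem 4.1.** *Assume (C1)–(C4). For every $\omega>0$ there is $c_\omega>0$ such that, $\mathbb P_0$-almost surely, for all large $n$,*
$$\Pi\bigl(|\beta-\beta^0|>\omega\ \text{ or }\ \|F-F_0\|_\infty>\omega\ \bigm|\ y_1,\dots,y_n\bigr)\le e^{-c_\omega n}.$$

In particular, the error distribution is weakly consistent. For the usual kernels, (C4) follows from a moment condition, as verified in Appendix A.1.

**Proposition 4.2.** *Let $G$ have full support. Let $k$ be logistic with $\tau=1$, or normal with $\tau=2$. Then (C4) holds in each of the following cases.*

1. *$\int|z|^\tau f_0(z)\,dz<\infty$.*
2. *Under $G$, $\mu/\sigma$ is independent of $\sigma$; there are $c_0,\lambda>0$ with $G(t\le\sigma\le2t)\ge c_0t^{-\lambda}$ for all $t\ge1$; and $\int|z|^{\lambda\tau/(\lambda+\tau)}f_0(z)\,dz<\infty$.*

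For the logistic kernel the exponent in case 2 is below one, so Cauchy errors are allowed. For the normal kernel with the normal-inverse-gamma base measure of [2, (5.2)], of shape $c$, the exponent is $2c/(c+1)$.

### 4.1 Prior positivity

We use two standard representations of the Dirichlet process.

*Stick-breaking* [9]. Let $\xi_j\sim G$ and $V_j\sim\mathrm{Beta}(1,\alpha')$ all be independent, and put $w_j=V_j\prod_{l<j}(1-V_l)$. Then $\sum_jw_j\delta_{\xi_j}\sim DP(\alpha',G)$.

*Splitting* [4]. Let $P_1,P_2\sim DP(\alpha/2,G)$ and $V\sim\mathrm{Beta}(\alpha/2,\alpha/2)$ be independent. Then $(1-V)P_1+VP_2\sim DP(\alpha,G)$. On each finite partition, this follows by adding independent gamma variables and normalizing.

For $\delta\ge0$, define
$$\ell_\delta(f,z)=\sup_{|s|\le\delta}\log^+\frac{f_0(z)}{f(z+s)},\qquad K_\delta(f)=\int\ell_\delta(f,z)f_0(z)\,dz .$$
Since $k$ is continuous and nonnegative, $f_P(z)$ is lower semicontinuous in $(P,z)$. In particular, these quantities are measurable for $f_P$ and $f_P^*$.

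**Lemma 4.3.** *Assume (C2)–(C4), and let $P\sim DP(\alpha',G)$ for some $\alpha'>0$. Then*

1. *$K_1(f_P)<\infty$ almost surely;*
2. *$\Pr(\|f_P-g\|_1<r)>0$ for every density $g$ and every $r>0$.*

**Proof.** Part 2 is standard, and a proof is in Appendix A.2. For part 1, both $\log V_1$ and $\log(1-V_1)$ are integrable, so $E\log(1/w_j)\le Cj$ for a constant $C$.

Fix $z$, and let $J$ be the first index with $\xi_J\in A_z$. It is independent of the weights and geometric with mean $1/G(A_z)\le\rho(z)$. For $|s|\le1$ we have $f_P(z+s)\ge w_Je^{-\rho(z)}$. Therefore
$$E\,\ell_1(f_P,z)\le\log^+f_0(z)+(C+1)\rho(z).$$
Integrating against $f_0$ gives $EK_1(f_P)<\infty$. ∎

**Lemma 4.4.** *Assume (C2)–(C4). For every $\kappa>0$ there is $\delta>0$ with $\Pi\{K_\delta(f_P^*)<\kappa\}>0$.*

**Proof.** Split $P$ as above, and put $p_*=\min(p,1-p)$. Condition on $V=v\in(0,1)$ and on $P_2$, and write $h=f_{P_2}$. By Lemma 4.3(1), with positive probability
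$$1-v/p_*>e^{-\kappa}\qquad\text{and}\qquad K_1(h)<\infty .$$
Fix such $v$ and $h$. Put $u=\int_{-\infty}^0h$, and define
$$g(z)=\frac{f_0(z)}{1-v}\times\begin{cases}1-vu/p,&z\le0,\\ 1-v(1-u)/(1-p),&z>0.\end{cases}$$
Since $F_0(0)=p$, the function $g$ is a density. The positive density $\bar f=(1-v)g+vh$ gives mass $p$ to $(-\infty,0]$, so its unique $p$-th quantile is $0$. Also $\bar f\ge(1-v/p_*)f_0$, whence $K_0(\bar f)<\kappa$.

Now let $f_{P_1}\to g$ in $L^1$ along any sequence. Then $f_P\to\bar f$ in $L^1$, so the $p$-th quantile of $f_P$ tends to $0$. Hence $f_P^*\to\bar f$ in $L^1$, and thus in $F_0$-probability. Once the quantile lies in $[-\tfrac12,\tfrac12]$, the inequality $f_P\ge vh$ gives the integrable bound
$$\ell_{1/2}(f_P^*,z)\le\log(1/v)+\ell_1(h,z). \tag{4.1}$$
By dominated convergence, $K_0(f_P^*)\to K_0(\bar f)$. It follows that (4.1) and $K_0(f_P^*)<\kappa$ both hold whenever $f_{P_1}$ lies in a small enough $L^1$ ball around $g$. That ball has positive probability by Lemma 4.3(2).

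For each such $P$, lower semicontinuity gives $\ell_\delta(f_P^*,z)\downarrow\ell_0(f_P^*,z)$ as $\delta\downarrow0$. By (4.1), $K_\delta(f_P^*)\downarrow K_0(f_P^*)<\kappa$. Integrating over $(V,P_2)$, we obtain
$$\Pi\Bigl(\bigcup_{j\ge1}\{K_{1/j}(f_P^*)<\kappa\}\Bigr)>0. \tag{4.2}$$
One of these countably many events has positive probability. ∎

### 4.2 Tests

Write $\Delta=\beta-\beta^0$, so that $\mathbb P_{\beta,F}(e_i\le t)=F(t-x_i^T\Delta)$. Call a parameter set $W$ *separated* if there are $c>0$ and Borel sets $B_i\subset\mathbb R$ such that, for all large $n$,
$$\inf_{(\beta,F)\in W}\sum_{i\le n}\bigl\{\mathbb P_{\beta,F}(e_i\in B_i)-\mathbb P_0(e_i\in B_i)\bigr\}\ge cn. \tag{4.3}$$

**Lemma 4.5.** *Assume (C1) and (C2), and let $\omega>0$. Among pairs $(\beta,F)$ with $F(0)=p$, those with $|\Delta|>\omega$ or $\|F-F_0\|_\infty>\omega$ are covered by finitely many separated sets.*

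**Proof.** By uniform continuity, choose $r\in(0,\omega)$ with $F_0(t+Mr)-F_0(t)\le\omega/4$ for all $t$.

First consider $|\Delta|\le r$ and $\|F-F_0\|_\infty>\omega$. Take a finite grid that cuts $\mathbb R$ into intervals of $F_0$-mass less than $\omega/2$. By monotonicity, $|F(t)-F_0(t)|>\omega/2$ at some grid point $t$. If the difference is positive, use $B_i=(-\infty,t+Mr]$. If it is negative, use $B_i=(t-Mr,\infty)$. In both cases each summand in (4.3) is at least $\omega/4$.

Next consider $|\Delta|>r$. Choose $\eta>0$ so that the eigenvalue in (C1) is eventually at least $5\eta^2$. For a unit vector $u$, we then have
$$5\eta^2n\le\sum_{i\le n}(x_i^Tu)^2\le4\eta^2n+M^2\,\#\{i\le n:|x_i^Tu|>2\eta\}.$$
So at least $n\eta^2/M^2$ indices satisfy $|x_i^Tu|>2\eta$.

Cover the unit sphere by finitely many balls of radius $\eta/M$ centred at unit vectors. Suppose $\Delta/|\Delta|$ lies in the ball centred at $u$. At each index just counted, $x_i^T\Delta$ has the sign of $x_i^Tu$ and modulus greater than $r\eta$. Take
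$$B_i=\begin{cases}(r\eta,\infty),&x_i^Tu>2\eta,\\ (-\infty,-r\eta],&x_i^Tu<-2\eta,\\ \emptyset,&\text{otherwise.}\end{cases}$$
Because $F(0)=p$, each counted index contributes at least $\min\{F_0(r\eta)-p,\ p-F_0(-r\eta)\}>0$ to (4.3). The other indices contribute zero. ∎

### 4.3 Proof of Theorem 4.1

The posterior is proportional to $R_n\,d\Pi$, where
$$R_n=\prod_{i\le n}\frac{f(e_i-x_i^T\Delta)}{f_0(e_i)}.$$
Its normalizing constant has $\mathbb P_0$-expectation at most one, so it is almost surely finite.

*Numerator.* Choose one $c>0$ valid for all the sets of Lemma 4.5. For such a set $W$, let
$$D_n=\Bigl\{\sum_{i\le n}\bigl[1(e_i\in B_i)-\mathbb P_0(e_i\in B_i)\bigr]\le cn/2\Bigr\}.$$
By Hoeffding's inequality [5], a sum of $n$ independent indicators deviates from its mean by at least $cn/2$ in a given direction with probability at most $e^{-c^2n/2}$. Hence, for large $n$,
$$\mathbb P_0(D_n^c)\le e^{-c^2n/2},\qquad \mathbb E_0\Bigl[1_{D_n}\int_WR_n\,d\Pi\Bigr]\le\sup_W\mathbb P_{\beta,F}(D_n)\le e^{-c^2n/2}.$$
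Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $\int_WR_n\,d\Pi\le e^{-c^2n/4}$ for all large $n$.

*Denominator.* Put $\kappa=c^2/8$, and take $\delta$ from Lemma 4.4. By (C3) and prior independence,
$$S=\{M|\Delta|\le\delta,\ K_\delta(f)<\kappa\}$$
has positive prior mass. Let $\bar\ell(z)$ be the average of $\ell_\delta(f,z)$ under $\Pi(\cdot\mid S)$. Jensen's inequality gives
$$\log\int R_n\,d\Pi\ \ge\ \log\Pi(S)-\sum_{i\le n}\bar\ell(e_i).$$
The variables $\bar\ell(e_i)$ are nonnegative and i.i.d., with mean less than $\kappa$. By the strong law, almost surely $\int R_n\,d\Pi\ge e^{-c^2n/8}$ for all large $n$.

Each of the finitely many sets $W$ thus eventually has posterior mass at most $e^{-c^2n/8}$. The theorem follows with $c_\omega=c^2/9$. ∎

**Remark 4.6.** Hyperpriors on $\alpha$ and $G$, independent of $\beta$, are allowed if (C3) and (C4) hold on a set of positive hyperprior probability. Integrating (4.2) over that set gives Lemma 4.4, which is the only property of the law of $P$ used in Section 4.3.

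## 5. Discussion

1. Theorem 3.1 uses only translation invariance of the prior on $b$ and the fact that the vector of scales lies in the column space of the design. Its proof therefore also applies to a zero-mean constraint, when $\Lambda$-almost every $F$ has a finite mean.
2. Theorem 4.1 concerns a fixed number of coefficients, a proper prior and i.i.d. errors. It does not address consistency for the longitudinal model, which [2] leaves open.
3. Lemma 4.4 uses the independence built into the Dirichlet process. The argument of [11] covers more general mixing priors, but requires $f_0$ to be bounded and locally regular.

## 6. Appendix

### A.1. Proof of Proposition 4.2

Both kernels satisfy $-\log k(z)\le C(1+|z|^\tau)$. For $t\ge1$, let $U_t=\{|\mu|\le\sigma,\ t\le\sigma\le2t\}$. If $\xi\in U_t$ and $|s|\le1$, then
$$-\log k_\xi(z+s)\le\log(2t)+C\{1+(2+|z|/t)^\tau\}.$$
It suffices that $\rho(z)$ dominate both this bound and $1/G(U_t)$ for some $t=t(z)$.

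In case 1, take $t=1$ and $\rho(z)=C'(1+|z|)^\tau$ with $C'$ large. Here $G(U_1)>0$ by full support.

In case 2, $G(U_t)\ge c_0\,G(|\mu|\le\sigma)\,t^{-\lambda}$, and $G(|\mu|\le\sigma)>0$. Take $t=(1+|z|)^{\tau/(\lambda+\tau)}$. Then $t^\lambda$ and $\{(1+|z|)/t\}^\tau$ both equal $(1+|z|)^{\lambda\tau/(\lambda+\tau)}$. A large multiple of this function serves as $\rho$. ∎

### A.2. Proof of Lemma 4.3(2)

By Scheffé's lemma, $\xi\mapsto k_\xi$ is continuous into $L^1$. The convolutions $\int k_{(\mu,\sigma)}g(\mu)\,d\mu$ converge to $g$ in $L^1$ as $\sigma\downarrow0$. Truncating and discretizing the integral shows that finite mixtures approximate $g$ in $L^1$.

For any $m$, stick-breaking gives
$$\|f_P-g\|_1\le\Bigl\|\sum_{j\le m}w_jk_{\xi_j}-g\Bigr\|_1+1-\sum_{j\le m}w_j .$$
Take an $m$-component mixture with positive weights within $r/2$ of $g$, and shrink its weights slightly. This gives a value of $(V_j,\xi_j)_{j\le m}$, with every $V_j\in(0,1)$, at which the right side is less than $r$. The right side is continuous in these variables, and their joint law has full support. So it is less than $r$ with positive probability. ∎

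## References

[1] M. Amewou-Atisso, S. Ghosal, J. K. Ghosh, and R. V. Ramamoorthi. Posterior consistency for semi-parametric regression problems. *Bernoulli*, 9:291–312, 2003.

[2] C. Chang. *Nonparametric Bayesian Quantile Regression via Dirichlet Process Mixture Models*. PhD thesis, Washington University in St. Louis, 2015. (The source paper. Our copy lacks the title page, and these details are from memory.)

[3] H. Doss and T. Sellke. The tails of probabilities chosen from a Dirichlet prior. *Ann. Statist.*, 10:1302–1305, 1982.

[4] S. Ghosal and A. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press, 2017.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[6] Y. Li, P. Müller, and X. Lin. Center-adjusted inference for a nonparametric Bayesian random effect distribution. *Statist. Sinica*, 21:1201–1223, 2011.

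[7] J. S. Liu and Y. N. Wu. Parameter expansion for data augmentation. *J. Amer. Statist. Assoc.*, 94:1264–1274, 1999.

[8] L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*, 4:10–26, 1965.

[9] J. Sethuraman. A constructive definition of Dirichlet priors. *Statist. Sinica*, 4:639–650, 1994.

[10] S. T. Tokdar. Posterior consistency of Dirichlet location-scale mixture of normals in density estimation and regression. *Sankhyā*, 68:90–110, 2006.

[11] Y. Wu and S. Ghosal. Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.*, 2:298–331, 2008.

[12] M. Yang, D. B. Dunson, and D. Baird. Semiparametric Bayes hierarchical models with mean and variance constraints. *Comput. Statist. Data Anal.*, 54:2172–2186, 2010.
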